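\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Structural formulas for the $\beta$-Jacobi edge eigenvalues]{A classification of finite structural formulas for the distribution of the $\beta$-Jacobi edge eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forrester and Kumar gave three parameter ranges in which the largest eigenvalue distribution of the $\beta$-Jacobi ensemble, with weight $x^{\lambda_1}(1-x)^{\lambda_2}$, is a finite sum. We consider bases which solve a linear differential system with rational coefficients, and allow as multipliers finite sums of powers $s^\mu(1-s)^\nu$. A basis of size bounded in the number $N$ of eigenvalues is shown to exist if and only if either $\lambda_2+m\beta/2\in\Z$ for some integer $m\ge0$, or $\beta/2$ is rational with denominator $\ell$ and $\ell\lambda_1\in\Z$. Otherwise the size grows linearly in $N$. For each fixed $N$ we list all parameters for which the distribution is itself a finite sum of powers. When $\lambda_1,\lambda_2,\beta$ are not all rational, we also find the least order of its linear differential equation.
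\end{abstract}

\maketitle

\setcounter{section}{-1}
\section{Prologue}

The incomplete beta integral $\int_0^s x^{\lambda_1}(1-x)^{\lambda_2}dx$ is a finite sum of powers of $s$ and $1-s$ when one of the exponents is a non-negative integer. Analytic continuation explains why there are no further cases. A circuit of $s$ about $0$ rotates the value of the integral about zero, through the angle $2\pi\lambda_1$. A circuit about $1$ rotates it about the value of the complete integral, through $2\pi\lambda_2$. On sums of powers the two circuits commute, whereas rotations with different centres commute only if one is trivial. This paper applies the same reasoning to the incomplete Selberg integral.

\section{Introduction}

\subsection{The Jacobi ensemble}
Throughout, $\lambda_1,\lambda_2>-1$, $\beta>0$ and $\gamma=\beta/2$. The $\beta$-Jacobi ensemble is the probability density
\begin{equation}\label{pdf}
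\frac1{S_N(\lambda_1,\lambda_2)}\prod_{l=1}^Nx_l^{\lambda_1}(1-x_l)^{\lambda_2}\prod_{1\le j<k\le N}|x_k-x_j|^\beta
\end{equation}
on $(0,1)^N$, normalised by the Selberg integral $S_N$. Averages are written $\langle\cdot\rangle_{N;\lambda_1,\lambda_2}$. Let $E_N(s)$ be the probability that $(s,1)$ contains no eigenvalue, with $E_0=1$. This is the distribution function of the largest eigenvalue, which for $\beta=1$ underlies Roy's test. The smallest eigenvalue is treated by $x_l\mapsto1-x_l$. Scaling the variables by $s$ gives
\begin{equation}\label{scaled}
E_N(s)=\frac{S_N(\lambda_1,0)}{S_N(\lambda_1,\lambda_2)}\,s^{\sigma}
\Big\langle\prod_{l=1}^N(1-sx_l)^{\lambda_2}\Big\rangle_{N;\lambda_1,0},
\end{equation}
where $\sigma=N(\lambda_1+1)+\gamma N(N-1)$.

\subsection{Known structural formulas}
Let $\mathcal P$ be the ring of finite linear combinations of the functions $s^\mu(1-s)^\nu$, $\mu,\nu\in\C$. Forrester and Kumar \cite{FK20} considered the ranges
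\begin{enumerate}
\item $\lambda_2\in\Z$;
\item $\lambda_2+\beta/2\in\Z$;
\item $\lambda_1\in\Z$ and $\beta\in\Z$.
\end{enumerate}
They showed that $E_N\in\mathcal P$ in cases (1) and (3), and that $E_N=s^\sigma(Pf+Qf')$ in case (2), with $P,Q$ polynomials and $f$ a Gauss hypergeometric function. They computed the coefficients by recursion.

Other formulas in case (1) are found in \cite{Du12,Wi23,Je25}. Case (3) was extended to every ordered eigenvalue in \cite{FK24}. That paper also gives computational evidence for a finite basis in the Laguerre ensemble with $\beta=1$ and half-integer $\lambda_1$. For $\beta=1$ there are Pfaffian formulas as well, of size growing with $N$; see \cite{Ch16}.

For general parameters $E_N$ solves a Fuchsian system of size $N+1$ \cite{Da72,Fo93,FR12}. The work closest to ours in method is that of Forrester and Rains \cite{FR12}. They found the monodromy when no logarithms occur, and deduced generic irreducibility of a larger family of systems by specialising to $\beta=0$. They also observed that for rational $\beta$ the connection matrix factorises, so that equations of lower order appear. Both ideas are used below. Mimachi expressed the connection coefficients by $q$-Racah polynomials \cite{Mi07}, and studied irreducibility in order three \cite{Mi24}. We know of no earlier result, for general $N$, on whether the list (1)--(3) is complete.

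\subsection{Our study}
We say that $f_1,\dots,f_\rho$ form a \emph{basis} for $E_N$ if
$$
E_N=\sum_{i=1}^\rho R_if_i\quad(R_i\in\mathcal P),\qquad f_i'=\sum_{j=1}^\rho a_{ij}f_j\quad(a_{ij}\in\C(s)).
$$
Let $\rho_N$ be the least size of a basis. Thus $\rho_N\le2$ in cases (1)--(3). Let $r_N$ be the least order of a homogeneous linear differential equation for $E_N$ over $\C(s)$, so that $\rho_N\le r_N\le N+1$.

Write $\mathcal O=\C[s,s^{-1},(1-s)^{-1}]$. Let $m$ be the least non-negative integer with $\lambda_2+m\beta/2\in\Z$, and put $m=\infty$ if there is none. For rational $\beta$, let $\ell$ be the denominator of $\beta/2$ in lowest terms. Our two ranges are
\begin{enumerate}
\item[(I)] $m<\infty$, with no condition on $\lambda_1$ or $\beta$;
\item[(II)] $\beta$ rational and $\ell\lambda_1\in\Z$, with no condition on $\lambda_2$.
\end{enumerate}

\begin{theorem}\label{T1}
The sequence $\rho_N$ is bounded if and only if {\rm(I)} or {\rm(II)} holds. More precisely:

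{\rm(a)} In range {\rm(I)}, for $N>m$ there are $R_j\in\mathcal O$ such that
\begin{equation}\label{formI}
E_N=s^\sigma\sum_{j=0}^mR_jf^{(j)},\qquad
f(s)=\Big\langle\prod_{l=1}^m(1-sx_l)^{-N\gamma}\Big\rangle_{m;\,\lambda_1+\gamma(N-m),\,\gamma(N-m)}.
\end{equation}

{\rm(b)} In range {\rm(II)}, let $N\ge\ell-1$, and define $N'$ by $N'\equiv N\pmod\ell$ and $\ell-1\le N'\le2\ell-2$. There are $R_{ij}\in\mathcal O$ such that
\begin{equation}\label{formII}
E_N(s)=\sum_{i=0}^{\lfloor N/\ell\rfloor}(1-s)^{i\ell\lambda_2}\sum_{j=0}^{N'}R_{ij}(s)E_{N'}^{(j)}(s).
\end{equation}
In particular $\rho_N\le2\ell-1$.

{\rm(c)} Outside both ranges, $\rho_N\ge\lfloor(N+1)/\ell\rfloor$ for rational $\beta$, and $\rho_N\ge(N+1)/4$ for irrational $\beta$.
\end{theorem}

Cases (1) and (2) are the part $m\le1$ of (I), and case (3) lies in the part $\ell\le2$ of (II). For $\beta=1$, range (II) adds the half-integer values of $\lambda_1$. For $\beta=2/3,4/3,8/3,\dots$ and $3\lambda_1\in\Z$, it expresses every $E_N$ with $N\ge2$ through one of $E_2,E_3,E_4$. Part (a) follows quickly from Kaneko's series \cite{Ka93} and the recursion of \cite{FK20}. The substance of the theorem is in (b) and (c).

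For an individual $N$ there can be further simplifications. The next result finds all cases of a finite sum of powers, and all cases of an equation of order at most two.

\begin{theorem}\label{T2}
Fix $N\ge1$.

{\rm(a)} We have $E_N\in\mathcal P$ if and only if {\rm(1)}, {\rm(3)} or one of the following holds:
\begin{enumerate}
\item[(3$'$)] $N=1$ and $\lambda_1\in\Z$;
\item[(4)] $\lambda_2+\beta/2$, $\lambda_1$ and $(N-1)\beta/2$ are integers;
\item[(5)] $\lambda_2+\beta/2$, $\lambda_1-\beta$ and $N\beta/2$ are integers.
\end{enumerate}
In all other cases $E_N$ is not even a rational function of elements of $\mathcal P$, $\log s$ and $\log(1-s)$.

{\rm(b)} We have $r_N\le2$ if and only if either $\min(m,N)\le1$, or else $\lambda_1\in\Z$, $\lambda_2+\beta/2\in\frac12+\Z$ and one of $N=2$, $\beta\in2\Z$ holds.
\end{theorem}

Families (4) and (5) lie in range (2), and are degenerations of its Gauss function. For example, if $(N,\lambda_1,\lambda_2,\beta)=(4,0,-\frac13,\frac23)$, then evaluating the single integral in \eqref{formI} gives
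$$
E_4(s)=s^5\big(1-5(1-s)^{2/3}+5(1-s)-(1-s)^{5/3}\big).
$$

\begin{theorem}\label{T3}
Let $N\ge1$, and suppose that $\lambda_1,\lambda_2,\beta$ are not all rational. Then $r_N=\min(m,N)+1$, except that $r_N=\lceil N/2\rceil+1$ when
\begin{enumerate}
\item[(i)] $N$ is even, $\lambda_1\in\Z$ and $\lambda_2+(N-1)\beta/2\in\frac12+\Z$; or
\item[(ii)] $N$ is odd, $\lambda_1-\beta\in\Z$ and $\lambda_2+N\beta/2\in\frac12+\Z$.
\end{enumerate}
For each $N$, the same formula holds for rational triples $(\lambda_1,\lambda_2,\beta/2)$ outside finitely many classes modulo $\Z^3$.
\end{theorem}

Exceptional rational classes do occur, as Theorem \ref{T2} shows, and we do not determine all of them. Theorems \ref{T1} and \ref{T2} have no such restriction.

\section{The structural formulas and their completeness}

\subsection{The differential-difference system}
Let $J_p(x)$ be the integral of \eqref{pdf} against
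$$
\binom Np^{-1}e_p(x-x_1,\dots,x-x_N)\prod_{l=1}^N(x-x_l)^\alpha ,
$$
where $e_p$ is the elementary symmetric polynomial. We use two kinds of domain. One is $(0,1)^N$, with $x>1$. For the other, $\alpha=0$ and a prescribed number of variables lie in $(x,1)$, the rest lying in $(0,x)$. In both cases \cite{Fo93}, \cite[\S2.1]{FR12}, for $0\le p\le N$,
\begin{equation}\label{dd}
(N-p)h_pJ_{p+1}=(a_px+b_p)J_p-x(x-1)J_p'+d_px(x-1)J_{p-1},
\end{equation}
where
\begin{align*}
a_p&=(N-p)(\lambda_1+\lambda_2+\beta(N-p-1)+2\alpha+2),\\
b_p&=(p-N)(\lambda_1+\alpha+1+\gamma(N-p-1)),\\
d_p&=p(\gamma(N-p)+\alpha+1),\\
h_p&=\lambda_1+\lambda_2+\alpha+2+\gamma(2N-p-2).
\end{align*}
The singularities $0,1,\infty$ are regular \cite[Prop.~1]{FR12}. If $h_0,\dots,h_{N-1}\ne0$, elimination gives a monic equation of order $N+1$ for $J_0$, with coefficients in $\mathcal O$. This always applies when $\alpha=0$.

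We also need Kaneko's formula \cite{Ka93}, \cite[Ch.~13]{Fo10}. For $|s|<1$,
\begin{equation}\label{kaneko}
\Big\langle\prod_{l=1}^N(1-sx_l)^{-u}\Big\rangle_{N;\lambda_1,\lambda_2}
=\sum_\kappa\frac{[u]_\kappa[N\gamma]_\kappa[\lambda_1+1+\gamma(N-1)]_\kappa}{[\lambda_1+\lambda_2+2+2\gamma(N-1)]_\kappa}\,\frac{s^{|\kappa|}}{H_\kappa}.
\end{equation}
The sum is over partitions with at most $N$ parts, and $[u]_\kappa=\prod_j(u-(j-1)\gamma)_{\kappa_j}$. The factor $H_\kappa$ is the product of $(a+\gamma l+1)(a+\gamma l+\gamma)$ over the boxes of $\kappa$, with $a,l$ the arm and leg lengths.

\subsection{Case (I)}
Since $[m\gamma]_\kappa=0$ when $\kappa$ has more than $m$ parts, \eqref{kaneko} gives
$$
\Big\langle\prod_{l=1}^N(1-sx_l)^{-m\gamma}\Big\rangle_{N;\lambda_1,0}=f(s),
$$
with $f$ as in \eqref{formI}. Apply \eqref{dd} to the $m$-fold integral $f$, with $x=1/s$. There $h_p=\lambda_1+2+\gamma(N-p-2)>0$ for $p<m$, so $f$ satisfies a monic equation of order $m+1$ over $\mathcal O$.

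Now follow \cite{FK20} and apply \eqref{dd} to the $N$-fold integral, whose weight has exponents $\lambda_1,0$. For $\alpha\ge-m\gamma$ and $p<N$ we have $h_p\ge\lambda_1+2+\gamma(N-1-m)>0$. Also $J_N$ at $\alpha$ equals $J_0$ at $\alpha+1$. Thus $\lambda_2+m\gamma$ passes through the recursion lead from $f$ to the average in \eqref{scaled}. Each step preserves $\sum_{j\le m}\mathcal Of^{(j)}$. This proves Theorem \ref{T1}(a), computes the $R_j$, and shows that $\rho_N\le m+1$.

\subsection{The monodromy}
Put
$$
A=e^{2\pi i\lambda_1},\qquad B=e^{2\pi i\lambda_2},\qquad q=e^{\pi i\beta},
$$
so that $m$ is the least non-negative integer with $Bq^m=1$. We write $(z;q)_n=\prod_{j=0}^{n-1}(1-zq^j)$, and $\qb nk$ for the Gaussian polynomial in $q$.

Let $F_k(s)$ be the probability of exactly $k$ eigenvalues in $(s,1)$. As $s\to1$ it has exact order $(1-s)^{k(\lambda_2+1)+\gamma k(k-1)}$, so $F_0,\dots,F_N$ are linearly independent. We identify $\sum_kf(k)F_k$ with the function $f$ on $\{0,\dots,N\}$, and call the space of these functions $V_N$. With $\delta_k$ the indicator of $k$, the gap probability $E_N$ is $\delta_0$.

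Define the reflection $(Rf)(k)=f(N-k)$ and the lower triangular matrix
\begin{equation}\label{T}
T_z(n,k)=\qb nk(zq^k;q)_{n-k}\,\theta_k,\qquad\theta_k=\theta_k(z)=z^kq^{k(k-1)},
\end{equation}
acting by $(T_zf)(n)=\sum_{k\le n}T_z(n,k)f(k)$. Up to normalisation, this is the transformation in the limiting form of Bailey's lemma \cite{An86}.

\begin{lemma}\label{Lmono}
For all parameters, anticlockwise continuation about $s=1$ acts on $V_N$ by $M_1=T_B$, and about $s=0$ by $M_0=RT_AR$.
\end{lemma}

\begin{proof}
We deform contours in the manner of \cite{DF85}. Write $F_k$ as an integral over
$$
0<x_1<\dots<x_{N-k}<s<x_{N-k+1}<\dots<x_N<1,
$$
with interaction $\prod_{i<j}(x_j-x_i)^\beta$. To continue it, drag the segment $[0,1]$ along with $s$ as a simple arc, keeping the variables ordered along the arc. Cauchy's theorem permits this, because the boundary faces lie in complex hyperplanes and the singularities are integrable.

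After one circuit of $1$, the arc consists of $(0,s)$ followed by three strands over $(s,1)$. In order, these are a lower strand running towards $1$, an upper strand returning to $s$, and a middle strand from $s$ to $1$. The middle strand carries $k$ variables. Flatten all three onto the real axis. Each upper or middle variable acquires a factor $B$, and each upper variable a sign from the orientation. For a pair of variables, the argument of the later minus the earlier is
\begin{itemize}
\item $\pi$ for two upper variables, and $2\pi$ for two middle variables;
\item for a lower variable and one on a higher strand, $\pi$ if the latter is on the left, and $0$ otherwise;
\item for an upper and a middle variable, $2\pi$ if the upper one is on the left, and $\pi$ otherwise;
\item $0$ for all other pairs.
\end{itemize}
Each $\pi$ contributes a factor $q$. With $n$ variables over $(s,1)$, of which $j$ are upper, the phase is therefore
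$$
(-1)^jB^{j+k}q^{j(j-1)/2+k(k-1)+jk+{\rm inv}},
$$
where inv counts the pairs whose left member is on the higher strand. The sum of $q^{\rm inv}$ over the assignments to strands is $\qb nk\qb{n-k}j$. So the coefficient of $F_n$ is
$$
\qb nk\theta_k(B)\sum_j\qb{n-k}j(-Bq^k)^jq^{j(j-1)/2}=T_B(n,k),
$$
by the $q$-binomial theorem. The formula for $M_0$ follows from $x_l\mapsto1-x_l$.
\end{proof}

The following form of a standard fact turns monodromy into structural formulas. Let $\Gamma$ be the fundamental group of $\C\setminus\{0,1\}$, acting by continuation. Let $y=(y_1,\dots,y_n)$, where each $y_i$ solves a monic equation over $\mathcal O$ with regular singularities. Denote by $\mathcal M(y)$ the $\mathcal O$-module spanned by the $y_i$ and all their derivatives.

\begin{lemma}\label{Lrank}
The rank of $\mathcal M(y)$ is $\dim\spn_\C(\Gamma y)$. If $y_0$ is another such function, and every element of $\C[\Gamma]$ which annihilates $y$ also annihilates $y_0$, then $y_0\in\mathcal M(y)$.
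\end{lemma}

\begin{proof}
The module is finitely generated and torsion free, so it has a basis $z=(z_1,\dots,z_r)$. This vector solves a first order system of size $r$ over $\mathcal O$. Each of $y,z$ is obtained from the other by differential operators over $\mathcal O$. Hence their continuations span spaces of the same dimension $d\le r$.

Form an $r\times d$ matrix from a basis of $\spn(\Gamma z)$. It has rank $d$. Its maximal minors have moderate growth, and each loop multiplies all of them by the same constant. Their quotients are therefore rational. If $d<r$, Cramer's rule gives a relation between the $z_i$ over $\C(s)$, which is impossible. So $d=r$.

Under the second hypothesis, $\mathcal M(y_0,y)$ and $\mathcal M(y)$ have the same rank. The annihilator of their quotient is a non-zero ideal of $\mathcal O$ which is closed under differentiation. It therefore contains $1$.
\end{proof}

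In particular
$$
r_N=\dim W,\qquad W:=\spn(\Gamma\delta_0)\subset V_N .
$$
Lemma \ref{Lmono} gives
\begin{equation}\label{v}
M_0\delta_0=\theta_N(A)\delta_0,\qquad M_1\delta_0=v,\quad v(k):=(B;q)_k .
\end{equation}
The $F_k$ are real on $(0,1)$, so $M_1^{-1}\delta_0=\bar v$ also lies in $W$. Set $K=\min(m,N)$. The functions supported on $\{0,\dots,K\}$ form an invariant subspace, since $M_0$ is upper triangular and $T_B(n,k)=0$ for $k\le m<n$. Hence
\begin{equation}\label{upper}
r_N\le K+1 .
\end{equation}

\subsection{Case (II)}\label{SII}
First let $\beta$ be any rational, so that $q$ is a primitive $\ell$-th root of unity. Write $n=n_0+\ell n_1$ and $k=k_0+\ell k_1$, with $0\le n_0,k_0<\ell$. The $q$-Lucas theorem $\qb nk=\qb{n_0}{k_0}\binom{n_1}{k_1}$, together with $(z;q)_\ell=1-z^\ell$, gives
\begin{equation}\label{lucas}
T_z(n,k)=T_z(n_0,k_0)\binom{n_1}{k_1}z^{\ell k_1}(1-z^\ell)^{n_1-k_1}.
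\end{equation}
This is the counterpart of \cite[Eq.~(47)]{FR12}.

Call $f\in V_N$ \emph{$c$-periodic} if $f(k+\ell)=cf(k)$ for $0\le k\le N-\ell$. For $c=\infty$ this means that $f(k)=0$ for those $k$. The reflection $R$ replaces $c$ by $1/c$. By \eqref{lucas} and the binomial theorem, $T_z$ replaces $c$ by $z^\ell c+1-z^\ell$; for $c=\infty$ this follows from triangularity. Thus the monodromy acts on $c$ by
\begin{equation}\label{mobius}
M_1:\ 1-c\mapsto B^\ell(1-c),\qquad M_0:\ 1-1/c\mapsto A^\ell(1-1/c).
\end{equation}
The vector $\delta_0$ is $0$-periodic.

Now assume (II), that is, $A^\ell=1$. Then $M_0$ leaves $c$ unchanged. Let $\chi(g)$ be the factor by which $g\in\Gamma$ multiplies $(1-s)^{\ell\lambda_2}$. By \eqref{mobius},
\begin{equation}\label{pure}
(g\delta_0)(k_0+\ell k_1)=(1-\chi(g))^{k_1}\,(g\delta_0)(k_0).
\end{equation}
Next, restriction $V_N\to V_{N'}$ commutes with the monodromy. For $M_1$ this is triangularity. For $M_0$ it holds because $\ell$ divides $N-N'$, and \eqref{lucas} makes $T_A$ block diagonal with one $\ell\times\ell$ block repeated. As $N'\ge\ell-1$, the last factor in \eqref{pure} can be computed in $V_{N'}$.

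Put $y_i=(1-s)^{i\ell\lambda_2}E_{N'}(s)$ for $0\le i\le\lfloor N/\ell\rfloor$, and suppose that $\sum_gc_gg$ annihilates every $y_i$. Then
$$
\sum_gc_g\chi(g)^i(g\delta_0)(k_0)=0\qquad(0\le i\le\lfloor N/\ell\rfloor,\ 0\le k_0<\ell).
$$
Expanding the power in \eqref{pure} shows that $\sum_gc_gg$ annihilates $E_N$. By Lemma \ref{Lrank}, $E_N$ is an $\mathcal O$-linear combination of the $y_i$ and their derivatives. The monic equation of order $N'+1$ for $E_{N'}$ reduces this combination to \eqref{formII}. This proves Theorem \ref{T1}(b).

The coefficients can be found by linear algebra. Try $R_{ij}=P_{ij}/(s(1-s))^D$ with $\deg P_{ij}\le3D$. From \eqref{dd} one computes a common differential equation for all the terms. Its exponents at $0$ bound the order of vanishing of any non-zero combination of them. So \eqref{formII} becomes a finite linear system, with entries given by \eqref{kaneko}, and this is solvable once $D$ is large enough. We make no claim about the efficiency of this procedure.

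\subsection{The remaining parameters}\label{Srest}
Let $\Gamma'$ be the commutator subgroup of $\Gamma$, and put $W'=\spn(\Gamma'\delta_0)$. A basis of size $\rho$ gives a linear equation for $E_N$ of order at most $\rho$, with coefficients in $\mathcal P$. These coefficients are fixed by $\Gamma'$, so every element of $W'$ solves the equation. Hence $\rho_N\ge\dim W'$.

Let $\beta$ be rational, with (I) and (II) both failing. Then $A^\ell\ne1$ and $B^\ell\ne1$. In the coordinate $\xi=1/(1-c)$, the maps \eqref{mobius} are non-trivial rotations about $\xi=0$ and $\xi=1$. Their commutator is a non-trivial translation. So $W'$ contains non-zero $c$-periodic vectors for infinitely many finite $c$. By Vandermonde's determinant, any $\lfloor(N+1)/\ell\rfloor$ of these with distinct $c$ are linearly independent. This is the first bound in Theorem \ref{T1}(c).

For irrational $\beta$ we use the bidiagonal operator
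$$
(\Omega_zf)(n)=\omega_nf(n)-(\omega_n-\omega_0)f(n-1),\qquad\omega_n=\omega_n(z)=q^{-n}+zq^{n-1}.
$$
With $w=zq^{n+k-1}$ we have
\begin{equation}\label{diffs}
\omega_n-\omega_k=q^{-n}(1-q^{n-k})(1-w),\qquad\theta_n/\theta_k=w^{n-k}.
\end{equation}
For all $z$ and $q$, $\Omega_z$ commutes with $T_z$. Indeed \eqref{T} gives, for $k<n$,
\begin{align*}
(\omega_n-\omega_0)T_z(n-1,k)&=q^{-n}(1-q^{n-k})T_z(n,k),\\
(\omega_{k+1}-\omega_0)T_z(n,k+1)&=zq^{k-1}(1-q^{n-k})T_z(n,k),
\end{align*}
and the difference is $(\omega_n-\omega_k)T_z(n,k)$, as commutation requires.

Now let $\beta$ be irrational and $m=\infty$. By \eqref{diffs}, $\theta_n/\theta_k$ with $n\ne k$ is a root of unity for at most one value of $n+k$. So each eigenvalue of $M_0$, or of $M_1^d$ with $d\ge1$, has algebraic multiplicity at most two. The subdiagonal of $\Omega_B$ has no zeros, so $\delta_0$ is a cyclic vector for $\Omega_B$. A polynomial in $M_1^d$ which annihilates $\delta_0$ is therefore the zero matrix. It follows that
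\begin{equation}\label{half}
\dim\spn\{M_1^{dj}\delta_0:j\in\Z\}\ge(N+1)/2 .
\end{equation}

Since $\Gamma/\Gamma'$ is abelian and $\delta_0$ is an eigenvector of $M_0$, every space $M_1^jW'$ is invariant under $M_0$. Thus each $M_1^j\delta_0$ is annihilated by $p(M_0)$, for some monic divisor $p$ of the characteristic polynomial of $M_0$ with $\deg p=\dim W'$. Choose $d$ so that the Zariski closure of the group generated by $M_1^d$ is connected, and hence irreducible. It is covered by the finitely many closed sets $\{X:p(M_0)X\delta_0=0\}$, so it lies in one of them. For that $p$, \eqref{half} gives
$$
(N+1)/2\le\dim\ker p(M_0)\le2\dim W'.
$$
This completes the proof of Theorem \ref{T1}.

\section{A fixed number of eigenvalues}

\subsection{Finite sums of powers}
We prove Theorem \ref{T2}(a). Suppose that $E_N$ is a rational function of powers and of the two logarithms. Then $M_0M_1\delta_0=M_1M_0\delta_0$. By \eqref{v} this says
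\begin{equation}\label{eig}
T_Ag=\theta_Ng,\qquad g(n)=(B;q)_{N-n},
\end{equation}
where $\theta_n=\theta_n(A)$ in this subsection. The case $m=0$ is (1), so assume $m\ge1$. Note that $g(n)\ne g(n+1)$ whenever $g(n+1)\ne0$.

First let $m\ge N$, so that $g$ has no zeros. Row $0$ of \eqref{eig} gives $\theta_N=1$. Row $1$ gives $(1-A)(g(0)-g(1))=0$, so $A=1$. If $N\ge2$, row $2$ gives $(1-q^2)(g(1)-g(2))=0$, so $\beta\in\Z$. Thus (3) or (3$'$) holds.

Next let $1\le m<N$. By minimality of $m$, we have $q^j\ne1$ for $1\le j\le m$. Put $L=N-m$, $X=q^{L+1}$ and $Y=Aq^L$. Then $g(n)=0$ exactly when $n<L$, and $g(L)=(1-q^{-1})g(L+1)$. Row $L$ gives $\theta_L=\theta_N$. Row $L+1$ then reads
$$
-(1-X)(1-Y)/q+XY/q=1,\qquad\text{that is,}\qquad X+Y=1+q .
$$
The numbers $X,Y,q$ have modulus one, so for $q\ne-1$ complex conjugation gives $XY=q$. For $q=-1$ we have $m=1$, and $XY=q$ is the relation $\theta_L=\theta_N$. In both cases $\{X,Y\}=\{1,q\}$.

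If $m\ge2$, the entries of row $L+2$ of $T_A$ in columns $L,L+1,L+2$ are now $0$, $(1-q^2)\theta_N$ and $q^2\theta_N$. This forces $(1-q^2)(g(L+1)-g(L+2))=0$, which is false. So $m=1$ and $\{q^N,Aq^{N-1}\}=\{1,q\}$. The two possibilities are (4) and (5).

Conversely, (1) and (3) are sufficient by \cite{FK20}, and (3$'$) by the binomial theorem. In (4) and (5) we may assume $m=1$. Then $W=\spn(\delta_0,\delta_1)$. On this space $M_0$ is scalar, because $T_A(N,N-1)=0$ and $\theta_N=\theta_{N-1}$, while $M_1$ has the distinct eigenvalues $1$ and $B$. So $E_N$ is a sum of two joint eigenfunctions of the monodromy. Having moderate growth, each is $s^\mu(1-s)^\nu$ times a polynomial.

\subsection{Equations of order two}
We prove Theorem \ref{T2}(b). By \eqref{upper} we may assume $K\ge2$. If $\dim W\le2$, then $v-\delta_0$ and $\bar v-\delta_0$ are proportional. So $v(k+1)/v(k)=1-Bq^k$ is real for $1\le k<K$, which means that $Bq^k=-1$ for these $k$.

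If $K=m$, this gives $q=-1$ and $Bq^{m-2}=1$, contradicting the minimality of $m$. Hence $K=N$, and every $f\in W=\spn(\delta_0,v)$ satisfies $f(N)=2f(N-1)$. But $(M_0v)(N)=v(N)$ and $(M_0v)(N-1)=(2-A)v(N-1)$, so $A=1$. If $N\ge3$, then $Bq=Bq^2$ also gives $q=1$.

Conversely, let $A=1$ and $Bq=-1$. For $N=2$, \eqref{T} shows that the plane $f(2)=2f(1)$ is invariant. For $q=1$ we have $M_0=M_1^2=1$. In both cases $\dim W\le2$.

\subsection{The least order}
The proof of Theorem \ref{T3} needs two more lemmas. Define
$$
\phi_r^z(n)=\qb nr\frac1{(zq^n;q)_r}\quad(n\ge r),\qquad\phi_r^z(n)=0\quad(n<r).
$$
By \eqref{diffs}, $\Omega_z\phi^z_r=\omega_r\phi^z_r$. Commutation then gives $T_z\phi^z_r=\theta_r\phi^z_r$, first for generic $z,q$, and by continuity whenever the denominators are non-zero. Put $\Lambda_1=\Omega_B$ and $\Lambda_0=R\Omega_AR$. These are a pair of $q$-Racah type in the sense of \cite{Zh91,Te01}, and part (a) of the next lemma is familiar from that theory.

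\begin{lemma}\label{LAW}
{\rm(a)} The operator $\Lambda_0$ is tridiagonal in the basis $\phi_r^B$, and $\Lambda_1$ is tridiagonal in the basis $R\phi_r^A$, whenever these bases are defined.

{\rm(b)} The product $M_0M_1$ commutes with $Z=\Lambda_1\Lambda_0-q\Lambda_0\Lambda_1$.

{\rm(c)} The eigenvalues of $M_0M_1$ are $(AB)^rq^{r(2N-1-r)}$, $0\le r\le N$.
\end{lemma}

\begin{proof}
By continuity we may take $A,B,q$ generic. Put $x=q^n$.

(a) The function $\Lambda_0\phi^B_r$ vanishes for $n<r-1$, so it involves only those $\phi^B_j$ with $j\ge r-1$. The span of $\phi^B_0,\dots,\phi^B_r$ consists of the functions $P(x)/(Bx;q)_r$ with $\deg P\le r$. Apart from a scalar term, $\Lambda_0$ sends $f(x)$ to $f(x)-f(qx)$ times a linear combination of $x,1,x^{-1}$. The difference has denominator $(Bx;q)_{r+1}$ and vanishes at $0$ and $\infty$. So only $j\le r+1$ can occur. The second assertion follows on conjugating by $R$.

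(b) Let $Z'=\Lambda_0\Lambda_1-q\Lambda_1\Lambda_0$. We have
\begin{equation}\label{qcomm}
\omega_{j+1}-q\omega_j=q^{-j-1}(1-q^2),\qquad\omega_j-q\omega_{j+1}=zq^{j-1}(1-q^2).
\end{equation}
Hence $\theta_i(\omega_i-q\omega_j)=\theta_j(\omega_j-q\omega_i)$ for $|i-j|\le1$. By (a), this says that $M_1Z=Z'M_1$ and $M_0Z'=ZM_0$.

(c) Since $\sum_kF_k=1$, the rows of $T_z$ sum to one. Using this with $z$ replaced by $zq^r$, we get
$$
\sum_kT_z(n,k)\,q^{-kr}\qb kr=(z/q)^r\qb nr .
$$
So $T_z$ sends $x^{-r}$ to a polynomial in $x$ with leading term $(-z/q)^rq^{-r(r-1)/2}x^r$. As $R$ replaces $x$ by $q^N/x$, the matrix $M_0M_1$ is triangular in the basis $x^{-r}$, with the stated diagonal.
\end{proof}

\begin{lemma}\label{LGS}
Let $\lambda_1,\lambda_2,\gamma$ be affine functions, with rational coefficients, of an irrational real number $x$. There is a real $x'$ giving admissible parameters and the same $r_N$, such that $e^{2\pi ix'}$ is transcendental.
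\end{lemma}

\begin{proof}
If $x$ is algebraic, take $x'=x$; then $(-1)^{2x}$ is transcendental by the Gelfond--Schneider theorem. Otherwise choose $x'$ near $x$ with both $x'$ and $e^{2\pi ix'}$ transcendental. Some field automorphism of $\C$ sends $x$ to $x'$. By \eqref{kaneko}, it carries the power series in \eqref{scaled} for $x$ to the one for $x'$. Neither this automorphism nor the factor $s^\sigma$ affects the least order.
\end{proof}

We now bound $r_N$ from below, in four steps.

\smallskip
\emph{Step 1: a determinant.} Work with functions on $\{0,\dots,K\}$. For generic $z,q$, the operators $T_z$ and $\Omega_z$ are simultaneously diagonal. So the ratio of $\det[T_z^j\delta_0]_{j=0}^K$ to $\det[\Omega_z^j\delta_0]_{j=0}^K$ is $\prod_{k<n}(\theta_n-\theta_k)/(\omega_n-\omega_k)$. The second determinant is triangular, and equals $\prod_{n\le K}(q;q)_n(z;q)_n$ up to a sign and a power of $q$. By \eqref{diffs}, up to a sign and a monomial in $z,q$,
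$$
\det[T_z^j\delta_0]_{j=0}^K=\prod_{n=1}^K(z;q)_n\prod_{0\le k<n\le K}\ \sum_{i=0}^{n-k-1}(zq^{n+k-1})^i .
$$
This identity extends to all non-zero $z,q$. At $z=B$ the first product is non-zero. Hence $r_N=K+1$, unless
\begin{equation}\label{zeta}
Bq^t=\zeta\quad\text{for some }t\in\Z\text{ and some root of unity }\zeta\ne1 .
\end{equation}
We assume \eqref{zeta} from now on.

\smallskip
\emph{Step 2: $\beta$ rational.} Then $\lambda_2$ is rational, so $\lambda_1$ is not. By Lemma \ref{LGS} we may take $A$ transcendental. Now $M_0$ has distinct eigenvalues, so $\dim W$ is at least the number of non-zero coefficients of $R\bar v$ in the basis $\phi_r^A$. These coefficients are rational functions of $A$ over $\overline{\mathbb Q}$, regular at $A=0$, where $\phi_r^0(n)=\qb nr$.

In the identity $\sum_r\qb nr_p w^r(w;p)_{n-r}=1$, take base $p=\bar q$ and $w=\bar B\bar q^{N-n}$. This gives
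$$
\bar v(N-n)=\sum_{r=0}^n\qb nr\,\bar B^r\,\bar q^{\,r(N-r)}\,\bar v(N-r).
$$
So $K+1$ of the coefficients are non-zero at $A=0$, and hence also at transcendental $A$. Thus $r_N=K+1$.

\smallskip
\emph{Step 3: $\beta$ irrational, and no $Aq^j$ ($j\in\Z$) a root of unity.} For irrational $\beta$, \eqref{zeta} implies $m=\infty$ and $K=N$. By Lemma \ref{LAW}(c), $M_0M_1$ has distinct eigenvalues. By Lemma \ref{LAW}(b), $Z$ is then a polynomial in $M_0M_1$, and so preserves $W$. In the basis $\delta_k$ the matrix $Z$ is tridiagonal, and \eqref{qcomm} gives
$$
Z(k+1,k)=-\big(\omega_{k+1}(B)-\omega_0(B)\big)q^{k-N}(1-q^2)\ne0 .
$$
So $\delta_0$ is cyclic for $Z$, and $r_N=N+1$.

\smallskip
\emph{Step 4: $\beta$ irrational, and $Aq^{t_0}=\eta$ a root of unity for some $t_0\in\Z$.} By Lemma \ref{LGS} we may treat $q$ as an indeterminate over $\overline{\mathbb Q}$, with $\eta,\zeta,t_0,t$ fixed. Let $\mathcal R$ be the local ring of $\overline{\mathbb Q}[q]$ at $q=1$. The row vectors over $\mathcal R$ which annihilate $W$ form a direct summand of $\mathcal R^{N+1}$. Its reduction $U$ at $q=1$ therefore has dimension $N+1-r_N$. If a matrix over $\mathcal R$ preserves $W$, then its reduction preserves $U$, acting on the right.

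Suppose that $U\ne0$. If $\eta\ne1$, the argument of \S\ref{Srest} with $\ell=1$ shows that the orbit of $\delta_0$ at $q=1$ spans $V_N$, which is a contradiction. So $\eta=1$.

Represent a row vector $\mu$ by the polynomial $\sum_k\mu_k(1-y)^k$. Elements of $U$ annihilate $\delta_0$, so they vanish at $y=1$. The $\phi_r^B$ form a basis over $\mathcal R$, with reductions $\binom nr(1-\zeta)^{-r}$. The dual basis thus reduces to multiples of the monomials $y^r$. Put $\tau=t+1$. For $k<l$, we have $\theta_k(B)=\theta_l(B)$ exactly when
\begin{equation}\label{pairs}
k+l=\tau,\qquad\zeta^{l-k}=1 .
\end{equation}
The spectral projections of $M_1$ are defined over $\mathcal R$ and preserve $W$. It follows that $U$ is spanned by certain binomials $y^k-y^l$ which satisfy \eqref{pairs}. In particular the coefficients $c_j$ of any element of $U$ satisfy $c_j=-c_{\tau-j}$, and $c_j=0$ unless $\zeta^{\tau-2j}=1$.

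Since $\eta=1$, the matrix $(M_0-1)/(q-1)$ has entries in $\mathcal R$. By \eqref{T}, its reduction sends $f$ to the function
$$
k\mapsto u_k\big(f(k)-f(k+1)\big),\qquad u_k=(N-k)(N-1-t_0-k).
$$
On polynomials it therefore acts as $(1-y)^k\mapsto u_k\,y(1-y)^k$, or equivalently as
$$
y^k\mapsto k(k-1)y^{k-1}+k(2N-t_0-2k)y^k+u_ky^{k+1}.
$$
Apply this to a binomial $y^k-y^l\in U$, noting that $l-k\ge2$. The relation $c_k=-c_l$ gives $t_0=2e$, where $e=N-\tau$. The relation $c_{k-1}=-c_{l+1}$ then gives
$$
k(k-1)=u_l=(k+e)(k-1-e),
$$
so $e=0$ or $e=-1$. If $l-k=2$, then $\zeta^2=1$ by \eqref{pairs}. If $l-k>2$, then $c_{l-1}=-l(l-1)\ne0$, and again $\zeta^2=1$. Hence $\zeta=-1$ and $\tau$ is even.

The value $e=0$ is case (i) of Theorem \ref{T3}, and $e=-1$ is case (ii). In each there are $\lfloor N/2\rfloor$ pairs \eqref{pairs}, so $r_N\ge\lceil N/2\rceil+1$. The reverse inequality is proved in the Appendix. In all other cases $U=0$ and $r_N=N+1$.

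\smallskip
It remains to prove the last sentence of Theorem \ref{T3}. The space $W$ is spanned by the vectors $g\delta_0$, with $g$ a word of length at most $N$ in $M_0,M_1$. So $r_N$ is the rank of a matrix whose entries are polynomials in $A,B,q$. The points of the torus $|A|=|B|=|q|=1$ at which the stated formula fails thus form a semialgebraic set. They all come from rational triples, so this set is countable. A countable semialgebraic set is finite.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

We show that $r_N\le\lceil N/2\rceil+1$ in cases (i) and (ii) of Theorem \ref{T3}. The hypothesis of the theorem forces $\beta$ to be irrational in these cases. Let $\tau$ be the even member of $\{N,N+1\}$. Then $A=q^{2(\tau-N)}$ and $B=-q^{1-\tau}$. On $\phi_r^B$, the operators $\Lambda_1$ and $M_1$ have eigenvalues
$$
\omega_r=q^{-r}-q^{r-\tau}=-\omega_{\tau-r},\qquad\theta_r=(-1)^rq^{r(r-\tau)}=\theta_{\tau-r}.
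$$
By \eqref{diffs}, $r\mapsto\omega_r$ is injective on $\Z$. Hence $M_1$ is a polynomial in $\Lambda_1^2$. It suffices to find a space of dimension $\lceil N/2\rceil+1$ which contains $\delta_0$ and is invariant under $M_0$ and $\Lambda_1^2$.

Let $g_k$ be the multiple of $R\phi^A_{N-k}$ with $g_k(k)=1$. It is an eigenvector of $M_0$, supported on $\{0,\dots,k\}$. In particular $g_0=\delta_0$, and $g_N$ is the constant function $\mathbf 1$. For $1\le k\le\tau-1$,
$$
x_k:=g_k(k-1)=\frac{1-q^{\tau-k+1}}{(1-q)(1+q^{\tau-k})},
$$
and so
$$
(\omega_k-\omega_0)x_k=\frac{1-q^k}{1-q}\,(q^{-\tau}-q^{1-k})=-\sum_{j=0}^{k-1}\omega_j .
$$
By Lemma \ref{LAW}(a), $\Lambda_1$ is tridiagonal in the basis $g_k$. Comparing values at $k+1$ and $k$ shows that the coefficient of $g_k$ in $\Lambda_1g_k$ is
$$
\omega_k-(\omega_k-\omega_0)x_k+(\omega_{k+1}-\omega_0)x_{k+1},
$$
where the middle term is absent for $k=0$. This vanishes for $k\le\tau-2$. Therefore, with $g_{-1}=0$,
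\begin{equation}\label{parity}
\Lambda_1g_k\in\spn(g_{k-1},g_{k+1})\qquad(0\le k\le\tau-2).
\end{equation}

If $N$ is odd, then \eqref{parity} and $\Lambda_1\mathbf 1=\omega_0\mathbf 1$ show that
$$
\spn(g_0,g_2,\dots,g_{N-1},\mathbf 1)
$$
has the required properties.

If $N$ is even, then $A=1$. So $g_{N-1}=\mathbf 1-\delta_N$, and $M_0$ fixes both $\mathbf 1$ and $\delta_N$. Moreover $\Lambda_1(\mathbf 1\pm\delta_N)=\omega_0(\mathbf 1\mp\delta_N)$. Together with \eqref{parity}, this shows that
$$
\spn(g_0,g_2,\dots,g_{N-2},\mathbf 1+\delta_N)
$$
has the required properties.

\end{document}
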